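\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\title{A Short Proof of the Pathwise Representation of the Smoothing Distribution in Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\maketitle

\begin{abstract}
We consider smoothing for a continuous-time linear Gaussian system with independent signal and observation noises. Kurisaki (2026) showed that the smoothing error is distributed as an Ornstein--Uhlenbeck process, whose covariance also determines the conditional mean. We give a short proof of this theorem under the same assumptions: the coefficients satisfy only local integrability conditions, the observation noise is uniformly non-degenerate, and the signal noise and initial covariance may be singular. The proof uses integration by parts, the It\^o isometry, and the independence of uncorrelated jointly Gaussian variables. It involves no change of measure, no Malliavin calculus, and no inverse of a state covariance.
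\end{abstract}

\section{Introduction}

A basic task in stochastic systems theory is to reconstruct a signal from measurements corrupted by noise. The standard continuous-time model for this task is
\begin{align}
\label{eq-X} dX_s&=a(s)X_s\,ds+b(s)\,dV_s,\\
\label{eq-Y} dY_s&=c(s)X_s\,ds+\sigma(s)\,dW_s,\qquad Y_0=0,
\end{align}
with deterministic coefficients, a Gaussian initial state $X_0$, and Brownian motions $V$ and $W$. The three sources of randomness are independent and $\sigma\sigma^\top$ is uniformly positive definite. At time $t$, only $\mathcal{Y}_t=\sigma(Y_s:0\le s\le t)$ is available.

\emph{Filtering} concerns the present state $X_t$ and was treated by \citet{KB}. \emph{Smoothing} concerns the past states $X_s$, $s\le t$, and the classical equations for it are due to \citet{BF} and \citet{RTS}. These equations describe one time $s$ at a time.

The conditional law of the entire path is given by the main theorem of \citet[Theorem~3.7]{Kurisaki}. The error $X_s-E[X_s|\mathcal{Y}_t]$ is distributed as an Ornstein--Uhlenbeck process $\xi$ built from a backward Riccati equation, and the conditional mean is an integral of the covariance of $\xi$ against the observations. The proof there starts from the Kallianpur--Striebel formula, discretizes the likelihood, and passes to the limit in its cumulants. It then finds the mean by the Clark--Ocone formula and the covariance by Girsanov's theorem.

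Markov models for the smoothing error go back to the engineering literature; see \citet{BLP}, \citet{WD} and especially \citet{Bello}. As Kurisaki notes, the last of these argues formally and assumes a non-singular conditional covariance. Two other approaches are relevant. \citet{HSVW} condition Gaussian measures on a Hilbert space and identify the inverse of the conditional covariance operator, assuming constant coefficients and invertible noise and initial covariances. \citet{MN} and \citet{ELS} describe the conditioned signal of a general diffusion model as a controlled diffusion, by a change of measure and a backward equation.

In this paper, we prove Kurisaki's theorem, with its original hypotheses, by computing covariances only. Let $K$ and $\Gamma$ be the covariance functions of $X$ and $\xi$, and put $H=c^\top(\sigma\sigma^\top)^{-1}c$. The theorem follows in a few lines from
\begin{align}
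\label{eq-key} K(s,u)=\Gamma(s,u)+\int_0^t\Gamma(s,r)H(r)K(r,u)\,dr .
\end{align}
To obtain \eqref{eq-key}, we describe the covariance operator of a linear stochastic differential equation by two ordinary differential equations. We apply this description twice, to $\xi$ and to $X$, and one substitution turns the first system into the second.

The individual tools are classical. The description of a covariance operator by differential equations is the method of \citet{Baggeroer}. The substitution is the usual Riccati transformation of a Hamiltonian system \citep{Reid}. Equation \eqref{eq-key} is the Wiener--Hopf equation of the smoothing problem, and the connection of such Fredholm equations with Riccati equations is studied by \citet{Schumitzky} and \citet{Kailath}. Our contribution is to apply Baggeroer's description to the candidate error process as well as to the signal. There is then no integral equation or coupled boundary value problem to solve, and neither a likelihood nor a filter has to be constructed. Singular covariances need no separate treatment.

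Section~\ref{sec-one} shows the argument for a single scalar observation. Section~\ref{sec-main} contains the proof of the theorem. Section~\ref{sec-eq} records two consequences, which the proof does not use. The appendix recalls why the Riccati equation in the statement has a solution.

\section{One-dimensional Case}\label{sec-one}

The probabilistic part of the argument is already visible when $Y=cX+\sigma Z$, where $X\sim N(0,k)$ and $Z\sim N(0,1)$ are independent, $k\ge0$ and $\sigma>0$. Put $h=c^2/\sigma^2$, and let $\gamma$ satisfy the scalar form of \eqref{eq-key},
\[
k=\gamma+\gamma hk .
\]
Consider the residual
\[
e=X-\gamma c\sigma^{-2}Y=X-\gamma hX-\gamma c\sigma^{-1}Z .
\]
Then $\Cov(e,X)=k-\gamma hk=\gamma$ and $\Cov(e,\sigma Z)=-\gamma c$, so that $\Cov(e,Y)=0$. Hence $e$ is independent of $Y$, and $\Var[e]=\Cov(e,X)=\gamma$. Given $Y$, the variable $X$ is therefore normal with mean $\gamma c\sigma^{-2}Y$ and variance $\gamma$.

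We never solved for $\gamma$; we only used the equation it satisfies. For this reason the same computation works for processes.

\section{Distribution of the conditional process}\label{sec-main}

We return to \eqref{eq-X}--\eqref{eq-Y} and fix $t\ge0$. The processes $X,Y,V,W$ have dimensions $d_1,d_2,m_1,m_2$. The variable $X_0$ is Gaussian with an arbitrary mean and a possibly singular covariance $\Sigma$, and $X_0,V,W$ are independent. As in \citet{Kurisaki}, the coefficients are measurable and satisfy
\begin{align}
\label{eq-assumption}
\int_0^t\bigl(|a|+|b|^2+|c|^2+|\sigma|^2\bigr)\,ds<\infty,\qquad
\lambda_{\min}\bigl(\sigma(s)\sigma(s)^\top\bigr)>C
\end{align}
for some $C>0$ and all $s\in[0,t]$, where $|\cdot|$ is the Frobenius norm. We write
\[
B=bb^\top,\qquad R=\sigma\sigma^\top,\qquad H=c^\top R^{-1}c .
\]
By \eqref{eq-assumption}, $B$ and $H$ are integrable. Solutions of ordinary differential equations are understood to be absolutely continuous. A linear stochastic differential equation with such coefficients has a solution that is continuous in $L^2$. Its covariance function is thus continuous and bounded, which justifies each use of Fubini's theorem below.

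Let $\phi=\phi(\,\cdot\,;t)$ be the symmetric negative semidefinite solution of
\begin{align}
\label{eq-phi} \phi'=-\phi B\phi-a^\top\phi-\phi a+H,\qquad \phi(t)=0
\end{align}
(see Lemma~\ref{lem-riccati}), and set
\begin{align}
\label{eq-A} A=a+B\phi,\qquad
\tilde\Sigma=\Sigma^{1/2}\bigl(I-\Sigma^{1/2}\phi(0)\Sigma^{1/2}\bigr)^{-1}\Sigma^{1/2}.
\end{align}
The inverse exists because $\phi(0)$ is negative semidefinite. Taking $M=\Sigma^{1/2}\phi(0)\Sigma^{1/2}$ in $(I-M)^{-1}=I+M(I-M)^{-1}$ gives
\begin{align}
\label{eq-initial} \tilde\Sigma=\Sigma+\Sigma\phi(0)\tilde\Sigma .
\end{align}
On any probability space, define the Ornstein--Uhlenbeck process $\xi_s=\xi_{s;t}$ by
\begin{align}
\label{eq-xi} d\xi_s=A(s)\xi_s\,ds+b(s)\,d\tilde V_s,\qquad \xi_0\sim N(0,\tilde\Sigma),
\end{align}
where $\tilde V$ is an $m_1$-dimensional Brownian motion independent of $\xi_0$. Finally, let
\[
K(s,u)=\Cov(X_s,X_u),\qquad \Gamma(s,u)=\Cov(\xi_s,\xi_u).
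\]

Our first lemma applies to both $X$ and $\xi$.

\begin{lemma}\label{lem-cov}
Let $dZ_s=F(s)Z_s\,ds+b(s)\,dU_s$, where $F$ is deterministic and integrable, $U$ is a Brownian motion, and $Z_0$ is Gaussian with covariance $S$ and independent of $U$. For every integrable $f:[0,t]\to\mathbb{R}^{d_1}$, the system
\begin{align}
\label{eq-system}
\begin{aligned}
p'&=-F^\top p-f, &\qquad p(t)&=0,\\
g'&=Fg+Bp, & g(0)&=Sp(0)
\end{aligned}
\end{align}
has a unique solution $(p,g)$, and $g(s)=\int_0^t\Cov(Z_s,Z_u)f(u)\,du$.
\end{lemma}

\begin{proof}
The first line of \eqref{eq-system} determines $p$, and the second then determines $g$. By the product rule, $d(p^\top Z)=-f^\top Z\,ds+p^\top b\,dU$, so
\[
L:=\int_0^tf(u)^\top Z_u\,du=p(0)^\top Z_0+\int_0^tp(u)^\top b(u)\,dU_u .
\]
Take the covariance of $Z_s=Z_0+\int_0^sFZ\,dr+\int_0^sb\,dU$ with $L$. The It\^o isometry gives
\[
\Cov(Z_s,L)=Sp(0)+\int_0^sF(r)\Cov(Z_r,L)\,dr+\int_0^sB(r)p(r)\,dr .
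\]
This is the second line of \eqref{eq-system}. Hence $g(s)=\Cov(Z_s,L)$, which is the claim.
\end{proof}

The Riccati equation enters the proof only in the next step.

\begin{proposition}\label{prop-key}
The identity \eqref{eq-key} holds for all $s,u\in[0,t]$.
\end{proposition}

\begin{proof}
Take an integrable $f$ and let $g(s)=\int_0^t\Gamma(s,u)f(u)\,du$. By Lemma~\ref{lem-cov} for $\xi$, the function $g$ and some $p$ solve \eqref{eq-system} with $(F,S)=(A,\tilde\Sigma)$. Put
\[
q=p+\phi g .
\]
Using $A=a+B\phi$ and \eqref{eq-phi}, we find
\begin{align*}
g'&=Ag+Bp=ag+Bq,\\
q'&=-(a^\top+\phi B)p-f+\phi'g+\phi(ag+B\phi g+Bp)\\
&=-a^\top p-f+(H-a^\top\phi)g=-a^\top q-(f-Hg).
\end{align*}
Moreover, $q(t)=0$, and \eqref{eq-initial} gives $g(0)=\tilde\Sigma p(0)=\Sigma q(0)$. Thus $(q,g)$ solves \eqref{eq-system} with $(F,S)=(a,\Sigma)$ and with $f-Hg$ in place of $f$. By Lemma~\ref{lem-cov} for $X$,
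\[
g(s)=\int_0^tK(s,r)\{f(r)-H(r)g(r)\}\,dr .
\]
Insert the definition of $g$ on both sides. Since $f$ is arbitrary and the kernels are continuous,
\[
\Gamma(s,u)=K(s,u)-\int_0^tK(s,r)H(r)\Gamma(r,u)\,dr .
\]
Transposing and exchanging $s$ and $u$ yields \eqref{eq-key}.
\end{proof}

We can now repeat the computation of Section~\ref{sec-one}.

\begin{theorem}[\citealp{Kurisaki}, Theorem 3.7]\label{thm-main}
Under the assumptions of this section, $\{X_s\}_{0\le s\le t}$ is conditionally Gaussian given $\mathcal{Y}_t$, with
\begin{align}
\label{eq-mean} &E[X_s|\mathcal{Y}_t]=E[X_s]+\int_0^t\Cov(\xi_s,\xi_r)\,c(r)^\top R(r)^{-1}\bigl(dY_r-c(r)E[X_r]\,dr\bigr),\\
\label{eq-cov} &\Cov(X_s,X_u|\mathcal{Y}_t)=\Cov(\xi_s,\xi_u),
\end{align}
where $\xi$ is defined by \eqref{eq-phi}, \eqref{eq-A} and \eqref{eq-xi}. The smoothing error $\{X_s-E[X_s|\mathcal{Y}_t]\}_{0\le s\le t}$ is independent of $\mathcal{Y}_t$ and has the distribution of $\{\xi_s\}_{0\le s\le t}$.
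\end{theorem}

\begin{proof}
Denote the right-hand side of \eqref{eq-mean} by $\mu_s$. Its integrand is deterministic, so $\mu_s$ is an $L^2$-limit of affine functions of finitely many values of $Y$ on $[0,t]$.\footnote{The integrand $h=\Gamma(s,\cdot)c^\top R^{-1}$ has $\|h\|^2:=\int_0^t(|h|^2+|h\sigma|^2)\,dr<\infty$ by \eqref{eq-assumption}, and the $L^2$-norm of $\int_0^th\,dY$ is at most a constant times $\|h\|$. Step functions are dense for $\|\cdot\|$: truncate, then approximate in $L^2((1+|\sigma|^2)\,dr)$.} Hence $\mu_s$ is $\mathcal{Y}_t$-measurable up to a null set, and the process $e_s=X_s-\mu_s$ is jointly Gaussian with $(X,Y)$. With $\bar X_s=X_s-E[X_s]$, equation \eqref{eq-Y} gives
\[
e_s=\bar X_s-\int_0^t\Gamma(s,r)H(r)\bar X_r\,dr-\int_0^t\Gamma(s,r)c(r)^\top R(r)^{-1}\sigma(r)\,dW_r .
\]
In particular, $e$ is centered. Since $W$ is independent of $X$, Proposition~\ref{prop-key} shows that
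\begin{align}
\label{eq-eX} \Cov(e_s,X_u)=K(s,u)-\int_0^t\Gamma(s,r)H(r)K(r,u)\,dr=\Gamma(s,u).
\end{align}
By \eqref{eq-eX} and the It\^o isometry, for all $s,u\in[0,t]$,
\begin{align*}
\Cov(e_s,Y_u)&=\int_0^u\Cov(e_s,X_r)c(r)^\top dr+\Cov\Bigl(e_s,\int_0^u\sigma\,dW\Bigr)\\
&=\int_0^u\Gamma(s,r)c(r)^\top dr-\int_0^u\Gamma(s,r)c(r)^\top dr=0 .
\end{align*}
Therefore the process $e$ is independent of $\mathcal{Y}_t$. It follows that
\[
\Cov(e_s,e_u)=\Cov(e_s,X_u)-\Cov(e_s,\mu_u)=\Gamma(s,u),
\]
so the centered Gaussian processes $e$ and $\xi$ have the same distribution. We have written $X=\mu+e$ with $\mu$ measurable with respect to $\mathcal{Y}_t$ and with $e$ a copy of $\xi$ independent of $\mathcal{Y}_t$. All the assertions follow.
\end{proof}

\begin{remark}\label{rem-path}
The theorem also holds for laws on $C([0,t];\mathbb{R}^{d_1})$. Indeed, $\mu$ has a continuous version, which is written out in Proposition~\ref{prop-BF}, and the Borel $\sigma$-field of this space is generated by the evaluations.
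\end{remark}

\section{Smoothing equations}\label{sec-eq}

We keep the assumptions and notation of Section~\ref{sec-main} and derive differential equations for the two parts of $X=\mu+e$. Let
\[
\hat Y_s=\int_0^sc(u)^\top R(u)^{-1}\bigl(dY_u-c(u)E[X_u]\,du\bigr).
\]

\begin{proposition}[Bryson--Frazier smoother]\label{prop-BF}
Let $\rho$ solve, path by path,
\[
d\rho_s=-A(s)^\top\rho_s\,ds-d\hat Y_s,\qquad\rho_t=0 .
\]
Then $\nu_s=\mu_s-E[X_s]$ has a continuous version, which solves
\[
\nu_s'=A(s)\nu_s+B(s)\rho_s,\qquad \nu_0=\tilde\Sigma\rho_0 .
\]
\end{proposition}

\begin{proof}
Let $\alpha'=A\alpha$ with $\alpha(0)=I$. Variation of constants gives
\[
\alpha(s)^\top\rho_s=\int_s^t\alpha(u)^\top d\hat Y_u,\qquad
\Gamma(s,u)=\alpha(s)D(s\wedge u)\alpha(u)^\top,
\]
where $D(s)=\tilde\Sigma+\int_0^s\alpha^{-1}B(\alpha^{-1})^\top dr$. Integrating by parts in \eqref{eq-mean}, we obtain
\[
\nu_s=\alpha(s)\int_0^tD(s\wedge u)\alpha(u)^\top d\hat Y_u
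=\alpha(s)\Bigl(\tilde\Sigma\rho_0+\int_0^s\alpha(u)^{-1}B(u)\rho_u\,du\Bigr).
\]
The last expression is the solution of the stated equation.
\end{proof}

\begin{remark}
This derivation follows that of \citet[Proposition~4.1]{Kurisaki}, and $\rho$ is the process defined in the proof there. Our equations differ from the statement printed there in the signs and the transpose in the equation for $\rho$, and in the term $E[X_0]$ in $\mu_0$.
\end{remark}

The error itself, and not only a copy of it, solves \eqref{eq-xi}. This is a representation of the kind considered by \citet{Bello}.

\begin{proposition}
Taking continuous versions, define
\[
V^*_s=V_s-E[V_s|\mathcal{Y}_t]-\int_0^sb(u)^\top\phi(u)e_u\,du,\qquad 0\le s\le t .
\]
Then $V^*$ is a Brownian motion, $V^*$, $e_0$ and $\mathcal{Y}_t$ are independent, and
\[
de_s=A(s)e_s\,ds+b(s)\,dV^*_s .
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm-main} and Remark~\ref{rem-path} to the signal $(X,V)$. Its coefficients are $\mathrm{diag}(a,0)$, $\binom{b}{I}$ and $(c\ \ 0)$, and its initial covariance is $\mathrm{diag}(\Sigma,0)$. Its Riccati equation is solved by $\mathrm{diag}(\phi,0)$. Hence its smoothing error is independent of $\mathcal{Y}_t$ and is distributed as
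\[
\Bigl(\xi_s,\ \tilde V_s+\int_0^sb(u)^\top\phi(u)\xi_u\,du\Bigr)_{0\le s\le t}.
\]
Thus $(e,V^*)$ is independent of $\mathcal{Y}_t$ and has the law of $(\xi,\tilde V)$. Since $b$ is deterministic, the validity of \eqref{eq-xi} depends only on this joint law.
\end{proof}

\appendix
\section{The Riccati equation}

The statement of Theorem~\ref{thm-main} presupposes the following standard fact. We include the classical argument \citep[see][]{Reid} to cover coefficients that are merely integrable.

\begin{lemma}\label{lem-riccati}
Under \eqref{eq-assumption}, equation \eqref{eq-phi} has a unique solution on $[0,t]$, and this solution is symmetric and negative semidefinite.
\end{lemma}

\begin{proof}
Solve the linear matrix system
\[
G'=aG+BN,\qquad N'=HG-a^\top N,\qquad G(t)=I,\quad N(t)=0 .
\]
Differentiating $G^\top N$ shows that
\[
G(s)^\top N(s)=-\int_s^t\bigl(N^\top BN+G^\top HG\bigr)\,dr,
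\]
which is symmetric and negative semidefinite. Suppose that $G(s)x=0$. The last formula then forces $b^\top Nx=0$ almost everywhere on $[s,t]$. So $Gx$ solves $y'=ay$ on $[s,t]$ and vanishes at $s$, whence $x=G(t)x=0$. Thus $G$ is invertible, and
\[
\phi=NG^{-1}=(G^{-1})^\top(G^\top N)G^{-1}
\]
is symmetric and negative semidefinite. It satisfies $\phi(t)=0$ and
\[
\phi'=N'G^{-1}-\phi G'G^{-1}=H-a^\top\phi-\phi a-\phi B\phi .
\]
The difference $\Delta$ of two solutions $\phi_1,\phi_2$ satisfies the linear equation $\Delta'=-(a^\top+\phi_1B)\Delta-\Delta(a+B\phi_2)$ with $\Delta(t)=0$, and hence vanishes.
\end{proof}

\end{document}
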